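# ON THE CONJUGATE-GRADIENT METHOD WITH LARGE AND SMALL EIGENVALUES: A SHORT PROOF OF A THEOREM OF FORSGREN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the conjugate-gradient method, in exact arithmetic, for a symmetric positive definite matrix whose eigenvalues are split into a large and a small group. Forsgren has shown that the error components of the large group follow the iterates that would be obtained if the small group were absent. We give a short, self-contained proof, consisting of a nearest-point argument of Fejér and the subtraction of two optimality conditions. The proof treats all iterations at once, removes one hypothesis, and improves the bound on the squared distance by a factor of four, which is best possible uniformly in the gap between the groups. We also recover Forsgren's bounds for the small group during the early iterations.

**Key words.** conjugate-gradient method, ill-conditioning, zeros of extremal polynomials

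**AMS subject classifications.** 65F10, 65F22, 65K05

## 1. Introduction

Let $H$ be a symmetric positive definite $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Solving $Hx=-c$ amounts to minimizing $\frac12x^THx+c^Tx$. We take as variables the components $\xi_i$ of the error in an orthonormal basis of eigenvectors. Then $H=\operatorname{diag}(\lambda)$, and up to a constant the problem reads

$$
\underset{\xi\in\mathbb R^n}{\text{minimize}}\quad \tfrac12\sum_{i=1}^n\lambda_i\xi_i^2. \tag{1.1}
$$

The conjugate-gradient method of Hestenes and Stiefel [6] minimizes this function over a growing sequence of affine Krylov subspaces. For the influence of the spectrum on its convergence, see, e.g., Jennings [7] and Carson, Liesen and Strakoš [2]. For its regularizing properties, see Hanke [5]. Exact arithmetic is assumed throughout.

Our concern is a result of Forsgren [4] for the case $\lambda_{r+1}\le\epsilon\lambda_r$, where $1\le r<n$ and $0<\epsilon\le1$. Let $\xi^{(k)}$ be the iterates for (1.1), and let $\bar\xi^{(k)}$ be the iterates obtained when only the first $r$ terms of the objective are kept. Let $n_r$ be the number of steps needed to solve the latter problem. The main theorem of [4], Theorem 5.1, states that if $\epsilon n_r\le1$, then

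$$
\sum_{i=1}^r\bigl(\xi_i^{(k)}-\bar\xi_i^{(k)}\bigr)^2\le\epsilon\sum_{i=r+1}^n\bigl(\xi_i^{(0)}\bigr)^2 \tag{1.2}
$$

until the method terminates, where $\bar\xi_i^{(k)}=0$ for $i\le r$ once $k\ge n_r$.

The proof in [4] is the only one known to us. It rests on three lemmas. The first locates the zeros of the iteration polynomial, taken to be real, by differentiating the objective with respect to them. The second shows by two further differentiations that the polynomial is convex to the left of its zeros. The third deduces bounds on $\bar\xi_i^{(k)}$ for $i>r$. Objective values are then compared, separately for $k\le n_r$ and $k>n_r$.

We replace the three lemmas by one observation on nearest points in an interval, and the two comparisons by one identity. Lemma 3.1 and Theorem 4.1 below make up the entire proof. They give (1.2) with $\epsilon/4$ in place of $\epsilon$, and without the condition $\epsilon n_r\le1$.

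The relaxed problem, its optimality condition, and the idea of using that its small-eigenvalue components do not grow are taken from [4]. The device of moving a zero to improve an extremal polynomial is due to Fejér [3], and we apply it to the reciprocals of the zeros. The resulting location of the zeros is classical, and is usually derived from the theory of orthogonal polynomials; see, e.g., [5, 6]. A determinantal formula from which the same bound on the components can be read off is given by Blazère, Gamboa and Loubes [1]. None of these results is assumed below.

Section 2 fixes the notation, and Section 3 introduces the relaxed problem. Section 4 contains the proof of (1.2), followed by the companion bounds for the small eigenvalues. Sharpness is discussed in Section 5, and Section 6 concludes.

## 2. Background

Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$, and let

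$$
\mathcal F_k=\{P(H)\xi^{(0)}:P\in\mathcal P_k\}=\xi^{(0)}+\operatorname{span}\{H\xi^{(0)},\dots,H^k\xi^{(0)}\}.
$$

The $k$th conjugate-gradient iterate $\xi^{(k)}$ is the unique solution of

$$
\underset{\xi\in\mathcal F_k}{\text{minimize}}\quad\tfrac12\sum_{i=1}^n\lambda_i\xi_i^2. \tag{2.1}
$$

This defines $\xi^{(k)}$ for every $k\ge1$, with $\xi^{(k)}=0$ after termination. For $\xi\in\mathbb R^n$ we write $\xi_L=(\xi_1,\dots,\xi_r)^T$ and $\xi_S=(\xi_{r+1},\dots,\xi_n)^T$. All norms are Euclidean.

## 3. The relaxed problem and its polynomial

Following [4], we keep the feasible set of (2.1) and drop the small eigenvalues from the objective:

$$
\underset{\xi\in\mathcal F_k}{\text{minimize}}\quad\tfrac12\sum_{i=1}^r\lambda_i\xi_i^2. \tag{3.1}
$$

This is a linear least-squares problem, so it has a solution $\bar\xi^{(k)}$. By strict convexity, the part $\bar\xi_L^{(k)}$ is the same for all solutions. It is the $k$th conjugate-gradient iterate for the $r$-dimensional problem. It vanishes precisely when $k\ge n_r$, where $n_r$ is the number of distinct values among those $\lambda_i$, $i\le r$, for which $\xi_i^{(0)}\ne0$. The iterations $k\le n_r$ are called *early*.

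The following lemma supplies a solution whose remaining components do not grow.

**Lemma 3.1.** *For every $k\ge1$, problem (3.1) has a solution of the form*

$$
\bar\xi_i^{(k)}=\xi_i^{(0)}\prod_{l=1}^k(1-u_l\lambda_i),\quad i=1,\dots,n,\qquad\text{with}\quad u_l\in[1/\lambda_1,1/\lambda_r].
$$

*For this solution, $|\bar\xi_i^{(k)}|\le|\xi_i^{(0)}|$ for $i>r$.*

**Proof.** Factor an optimal polynomial as $\prod_{l=1}^k(1-z_l\lambda)$, where $z_l\in\mathbb C$ may be zero. Let $u_l$ be the point of $[1/\lambda_1,1/\lambda_r]$ nearest to $z_l$. Passing from $z_l$ to $u_l$ does not increase the distance to any point of this interval, so

$$
|1-u_l\lambda_i|=\lambda_i\,|1/\lambda_i-u_l|\le\lambda_i\,|1/\lambda_i-z_l|=|1-z_l\lambda_i|,\qquad i\le r.
$$

Hence $\prod_{l=1}^k(1-u_l\lambda)\in\mathcal P_k$ is optimal too. For $i>r$, each factor $1-u_l\lambda_i$ lies in $[0,1]$. ∎

In [4], the theorems are phrased with the minimization restricted to polynomials with $k$ real zeros. The lemma, whose proof is also valid for $r=n$, shows that this restriction changes neither optimal value. The iterates of [4] are therefore solutions of (2.1) and (3.1).

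## 4. A comparison of the iterates

We can now prove the main result.

**Theorem 4.1.** *For every $k\ge1$,*

$$
\sum_{i=1}^r\lambda_i\bigl(\xi_i^{(k)}-\bar\xi_i^{(k)}\bigr)^2\le\frac14\sum_{i=r+1}^n\lambda_i\bigl(\xi_i^{(0)}\bigr)^2. \tag{4.1}
$$

*In particular, if $\lambda_{r+1}\le\epsilon\lambda_r$, then*

$$
\|\xi_L^{(k)}-\bar\xi_L^{(k)}\|^2\le\frac\epsilon4\,\|\xi_S^{(0)}\|^2, \tag{4.2}
$$

*where the left-hand side equals $\|\xi_L^{(k)}\|^2$ for $k\ge n_r$.*

**Proof.** Let $\xi=\xi^{(k)}$, let $\bar\xi$ be the solution given by Lemma 3.1, and let $d=\xi-\bar\xi$. Both points lie in the affine set $\mathcal F_k$, so optimality in (2.1) and (3.1) gives

$$
\sum_{i=1}^n\lambda_i\xi_id_i=0\qquad\text{and}\qquad\sum_{i=1}^r\lambda_i\bar\xi_id_i=0.
$$

Subtracting, we obtain

$$
\sum_{i=1}^r\lambda_id_i^2=\sum_{i=r+1}^n\lambda_i\,\xi_i(\bar\xi_i-\xi_i). \tag{4.3}
$$

Since $\xi_i(\bar\xi_i-\xi_i)\le\frac14\bar\xi_i^2\le\frac14(\xi_i^{(0)})^2$ for $i>r$, this proves (4.1). For (4.2), use $\lambda_i\ge\lambda_r$ on the left and $\lambda_i\le\epsilon\lambda_r$ on the right. ∎

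Both assertions of [4, Theorem 5.1] are contained in (4.2), so the proof of that theorem is complete.

We turn to the small eigenvalues. For $1\le k\le n_r$, let $W_k$ be the $r\times k$ matrix with entries $\xi_i^{(0)}(\lambda_i/\lambda_1)^j$, denoted by $\Xi_L^{(0)}V_L^{(k)}$ in [4]. The difference $d$ of any two points of $\mathcal F_k$ has the form

$$
d_i=\xi_i^{(0)}\sum_{j=1}^k\beta_j(\lambda_i/\lambda_1)^j,\quad i=1,\dots,n,\qquad\text{so that}\quad d_L=W_k\beta. \tag{4.4}
$$

A nonzero polynomial of degree at most $k$ cannot vanish at the origin and at $n_r\ge k$ further points. Thus $W_k$ has full column rank, and its $k$th singular value $\sigma_k$ is positive. In particular, $d_L$ determines $d$, so the whole vector $\bar\xi^{(k)}$ is unique in the early iterations. We set

$$
\theta_k=\frac{k^{1/2}\epsilon^{3/2}\|\xi_S^{(0)}\|}{\sigma_k}.
$$

The next theorem is [4, Theorem 5.2] with $\theta_k/2$ in place of $\theta_k$. The estimate (4.5) in its proof is Forsgren's.

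**Theorem 4.2.** *Assume that $\lambda_{r+1}\le\epsilon\lambda_r$ with $0<\epsilon\le1$, and let $1\le k\le n_r$. Then*

$$
|\xi_i^{(k)}-\bar\xi_i^{(k)}|\le\tfrac12\theta_k|\xi_i^{(0)}|,\qquad i=r+1,\dots,n.
$$

**Proof.** Apply (4.4) to $d=\xi^{(k)}-\bar\xi^{(k)}$. For $i>r$ we have $\lambda_i/\lambda_1\le\epsilon\le1$, so the Cauchy–Schwarz inequality gives

$$
|d_i|\le k^{1/2}\epsilon\,\|\beta\|\,|\xi_i^{(0)}|\le\frac{k^{1/2}\epsilon}{\sigma_k}\,\|d_L\|\,|\xi_i^{(0)}|. \tag{4.5}
$$

By (4.2), $\|d_L\|\le\frac12\epsilon^{1/2}\|\xi_S^{(0)}\|$, and the result follows. ∎

The comparison with the initial error, [4, Corollary 5.1], follows with the same improvement.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, for each $i>r$ it holds that $\xi_i^{(k)}=\gamma_i\xi_i^{(0)}$, where*

$$
1-k\epsilon-\tfrac12\theta_k\le\gamma_i\le1+\tfrac12\theta_k.
$$

**Proof.** For $i>r$, each factor in Lemma 3.1 lies in $[1-\epsilon,1]$. The product therefore lies in $[(1-\epsilon)^k,1]\subseteq[1-k\epsilon,1]$. Now apply Theorem 4.2. ∎

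## 5. Sharpness of the bounds

As a small example, take $n=2$, $r=k=1$, $\lambda=(1,\epsilon)^T$ and $\xi^{(0)}=(\epsilon^{3/2},1)^T$. The optimal polynomial for (3.1) is $1-\lambda$. The one for (2.1) is $1-\alpha\lambda$, with

$$
\alpha=\frac{\sum_i\lambda_i^2(\xi_i^{(0)})^2}{\sum_i\lambda_i^3(\xi_i^{(0)})^2}=\frac{1+\epsilon}{2\epsilon}.
$$

The iterates are listed in Table 1.

| | $\lambda$ | $\xi^{(0)}$ | $\xi^{(1)}$ | $\bar\xi^{(1)}$ |
|---|---|---|---|---|
| $i=1$ | $1$ | $\epsilon^{3/2}$ | $-\epsilon^{1/2}(1-\epsilon)/2$ | $0$ |
| $i=2$ | $\epsilon$ | $1$ | $(1-\epsilon)/2$ | $1-\epsilon$ |

Table 1: First iterates of the full and the relaxed problem.

In both (4.1) and (4.2), the left-hand side is $\epsilon(1-\epsilon)^2/4$ and the right-hand side is $\epsilon/4$. Moreover, $\theta_1=1$ and $|\xi_2^{(1)}-\bar\xi_2^{(1)}|=(1-\epsilon)/2$. Letting $\epsilon\to0$ shows that the constants $\frac14$ in Theorem 4.1 and $\frac12$ in Theorem 4.2 cannot be replaced by smaller absolute constants.

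In this example the initial error varies with $\epsilon$. When $\theta_k<\frac12$, the identity (4.3) yields better bounds for the early iterations.

**Proposition 5.1.** *Under the assumptions of Theorem 4.2,*

$$
\|\xi_L^{(k)}-\bar\xi_L^{(k)}\|\le\epsilon^{1/2}\theta_k\|\xi_S^{(0)}\|\qquad\text{and}\qquad|\xi_i^{(k)}-\bar\xi_i^{(k)}|\le\theta_k^2\,|\xi_i^{(0)}|,\quad i>r.
$$

**Proof.** In the notation of the proof of Theorem 4.1, we have $\xi_i(\bar\xi_i-\xi_i)=-\bar\xi_id_i-d_i^2\le|\xi_i^{(0)}|\,|d_i|$ for $i>r$. Hence (4.3) and (4.5) give

$$
\lambda_r\|d_L\|^2\le\epsilon\lambda_r\,\frac{k^{1/2}\epsilon}{\sigma_k}\,\|d_L\|\,\|\xi_S^{(0)}\|^2.
$$

This implies the first bound. Substituting it into (4.5) gives the second. ∎

For fixed $\lambda_1,\dots,\lambda_r$ and $\xi^{(0)}$, these two bounds are of order $\epsilon^2$ and $\epsilon^3$. The corresponding bounds in [4] are of order $\epsilon^{1/2}$ and $\epsilon^{3/2}$.

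## 6. Summary and discussion

Forsgren's theorem follows from two facts. The relaxed problem has a solution that does not amplify the small-eigenvalue components, and the optimality conditions of the two problems differ by the identity (4.3). Neither fact requires a gap in the spectrum or a distinction between early and late iterations. The gap enters the main theorem only in the step from the weighted bound (4.1) to the Euclidean bound (4.2).

The bounds for the small eigenvalues still involve the singular value $\sigma_k$, as they do in [4]. The analysis also does not cover rounding errors, which can delay convergence considerably when there are large outlying eigenvalues [2].
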